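# The Price of Determinism in Mean-Semivariance Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Semivariance is often preferred to variance in risk-averse reinforcement learning because it charges only for shortfalls below the mean. Unlike variance, it can reward an agent for tossing a coin. This paper determines how much the coin can be worth in an average-reward Markov decision process. The best deterministic policy has at most $4/3$ times the semivariance of the best randomized policy. Under the mean-semivariance criterion with risk weight $\beta$ and rewards in $[0,1]$, it loses at most $16\beta/729$. Both constants are sharp. We also find the exact worst-case loss for every $\beta\le 2.7$, and the sharp constant for every mean-semideviation criterion. A polynomial-time algorithm attains these guarantees up to an arbitrarily small error. Improving any of them is NP-hard, even when the benchmark is the best *deterministic* policy. More generally, for every continuous criterion of the steady reward distribution, the additive approximation threshold for deterministic policies equals the worst-case value of randomization.

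## 1. Introduction

Reinforcement learning agents are usually trained with stochastic policies and often deployed with deterministic ones, which are easier to audit and reproduce. For the average reward, the restriction to deterministic stationary policies costs nothing. The same holds for the steady-state mean-variance criterion (Filar, Kallenberg, & Lee, 1989).

Ma, Ma, Xia, and Zhao (2022) replace variance by downside semivariance and develop policy gradient and trust region methods for the resulting *mean-semivariance* (MSV) criterion. Their Theorem 5 asserts that a deterministic optimal policy again exists. A small example shows that this assertion fails.

Consider one decision state with two loops. The short loop has one step and pays $5$. The long loop has nine steps, five paying $27$ and four paying $0$. Let the risk weight be $\beta=0.1$.

| Policy | Mean | Semivariance | MSV |
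|---|---|---|---|
| Always the short loop | 5 | 0 | 5 |
| Always the long loop | 15 | 100 | 5 |
| Long loop with probability $2/29$ | 9 | 24 | **6.6** |

In other models it is already known that semivariance can favor randomization (Delage, Kuhn, & Wiesemann, 2019; Baier, Piribauer, & Starke, 2024). We ask the quantitative question: *how much can be lost by insisting on a deterministic policy, and how good a deterministic policy can be found efficiently?*

We make three contributions. *First*, we prove sharp inequalities between the semivariance of a mixture and those of its components (Section 4). They bound the loss independently of the size and mixing time of the Markov decision process (MDP), and they show that the example above is a worst case. *Second*, we attain these bounds with a linear programming and rounding algorithm (Section 5.1). *Finally*, we prove that no polynomial-time algorithm does better unless P = NP, and we extend this conclusion to all continuous criteria (Sections 5.2 and 5.3). In particular, minimizing semivariance over deterministic policies has approximation threshold exactly $4/3$.

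## 2. Related Work

### 2.1 Mean-Semivariance

The criterion goes back to Markowitz (1959). We use the steady-state formulation of Ma et al. (2022).

The closest earlier results are qualitative. Delage et al. (2019) show that mixture-quasiconcave risk measures never reward randomization in static problems without ambiguity. They also show that mean-semideviation and mean-semimoment measures lack this property. Baier et al. (2024) show that randomization can be necessary for the semivariance-penalized total reward of an MDP. To our knowledge, neither sharp bounds on the benefit nor matching approximation thresholds have been given.

### 2.2 Mean-Variance

The mean-variance objective is convex in the occupancy measure, so it has a deterministic optimum (Filar et al., 1989). Xia and Ma (2023) find that optimum by searching over a pseudo mean, a device introduced by Xia (2016). Their method uses the fact that the true mean minimizes the pseudo variance, which has no analogue for semivariance.

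Our algorithm borrows the established idea of constraining the mean and solving linear programs (Sobel, 1994; Mannor & Tsitsiklis, 2011). Its rounding guarantee is the new part.

### 2.3 Other Criteria

Optimizing over deterministic stationary policies is NP-hard in constrained MDPs, through a connection with Hamiltonian cycles (Filar & Krass, 1994; Feinberg, 2000). We also use the fact that a deterministic policy traces a simple cycle, but we need a gap of a prescribed size. Converting a gap example into a matching hardness result is a theme of Raghavendra's (2008) work on constraint satisfaction. Our conversion is elementary and uses different techniques.

## 3. Preliminaries

Let $\mathcal M=\langle\mathcal S,\mathcal A,r,P\rangle$ be a finite MDP. We assume it is ergodic, meaning that every stationary policy induces an irreducible aperiodic chain. Let $\Pi$ be the set of stationary randomized policies and $\mathcal D\subset\Pi$ the set of deterministic ones. Rewards lie in $[0,1]$ unless stated otherwise. In computational statements, all input data are rational.

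A policy $\mu$ has a steady state-action distribution $\rho^\mu$. Let $\nu^\mu$ be the law of $r(s,a)$ under $\rho^\mu$. For a bounded random variable $X\sim\nu$, write $x_+=\max\{x,0\}$ and define

$$\eta(\nu)=\mathbb E X,\qquad L_\nu(m)=\mathbb E(m-X)_+^2,\qquad \zeta_-(\nu)=L_\nu(\eta(\nu)),\qquad \sigma(\nu)=\sqrt{\zeta_-(\nu)}.$$

These are the mean, the semivariance about a pseudo mean $m$, the semivariance, and the semideviation. The MSV criterion is $\xi=\eta-\beta\zeta_-$ with $\beta\ge0$. We abbreviate $\eta(\nu^\mu)$ to $\eta^\mu$, and likewise for the other quantities.

A *criterion* is a real function $F$ of laws on $[0,1]$ that is continuous in the Wasserstein distance $W_1$. This space of laws is compact, and $W_1$ is at most the total variation (TV) distance on it. A law is *rational* if it has finitely many atoms, with rational locations and masses. Rational laws are dense.

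**Definition 1.** The *randomization gap* of $F$ is

$$\Gamma(F)=\sup\Big\{F\Big(\sum_i w_i\nu_i\Big)-\max_iF(\nu_i)\Big\},$$

where the supremum is over finite mixtures of laws on $[0,1]$. We write $\Gamma_\beta=\Gamma(\eta-\beta\zeta_-)$.

We use two known results.

**Theorem 1** (Puterman, 1994, Section 8.8; Grötschel, Lovász, & Schrijver, 1988, Theorem 6.5.11). *The set $\{\rho^\mu:\mu\in\Pi\}$ is the polytope*

$$\mathcal K=\Big\{\rho\ge0:\ \sum_{s,a}\rho(s,a)=1,\quad \sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'\mid s,a)\ \ \forall s'\Big\}.$$

*Its vertices are the points $\rho^d$, $d\in\mathcal D$. A rational point of $\mathcal K$ can be written in polynomial time as a convex combination of at most $|\mathcal S||\mathcal A|$ vertices.*

Thus the laws $\nu^\mu$ are exactly the mixtures of the laws $\nu^d$.

**Theorem 2** (Fortune, Hopcroft, & Wyllie, 1980). *The following problem, Two Disjoint Paths, is NP-complete. Given a digraph $H$ and distinct vertices $u,u',v,v'$, decide whether $H$ has vertex-disjoint paths from $u$ to $u'$ and from $v$ to $v'$.*

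## 4. Mixture Analysis

We first show that the price of determinism is a property of mixtures alone. We then evaluate it for MSV and for semideviation.

### 4.1 From Policies to Mixtures

Take an MDP, not necessarily ergodic, with deterministic transitions, $T$ states, and a distinguished state $s_0$. For $\theta\in(0,1)$, its *$\theta$-smoothing* replaces each transition, with probability $\delta=\theta/T$, by a restart. A restart goes to $s_0$ with probability $1-\theta$, and otherwise to a uniformly random state. Every transition probability is then at least $\theta^2/T^2$, so the smoothed MDP is ergodic.

**Lemma 1.** *In the smoothed MDP, each $\nu^d$, $d\in\mathcal D$, is within TV distance $2\theta$ of the empirical reward law of the cycle that $d$ reaches from $s_0$ in the original MDP.*

*Proof.* Let $\alpha$ be the restart distribution and $P_d$ the original transition matrix. The stationary distribution is $\sum_{t\ge0}\delta(1-\delta)^t\alpha P_d^t$.

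Suppose the cycle has length $\ell$. Starting from $s_0$, each of its states is visited before time $T$ and every $\ell$ steps afterwards. Its stationary mass is therefore at least

$$(1-\theta)\frac{\delta(1-\delta)^T}{1-(1-\delta)^\ell}\ge\frac{(1-\theta)^2}{\ell}\ge\frac{1-2\theta}{\ell}.\qquad\square$$

**Lemma 2.** *Let $\bar\nu=\sum_iw_i\nu_i$ be a finite mixture of laws on $[0,1]$, and let $\varepsilon>0$. There is an ergodic MDP in which every $\nu^d$ is within $W_1$-distance $\varepsilon$ of some $\nu_i$, and some $\nu^\mu$ is within $\varepsilon$ of $\bar\nu$. Consequently, every criterion satisfies*

$$\sup_{\mathcal M}\Big[\max_{\mu\in\Pi}F(\nu^\mu)-\max_{d\in\mathcal D}F(\nu^d)\Big]=\Gamma(F).$$

*Proof.* Approximate each $\nu_i$ by a rational law. Attach to a single decision state $s_0$ one loop with that empirical reward law for each $i$, and smooth with small $\theta$. Lemma 1 describes the deterministic policies, and Theorem 1 supplies their mixture. Continuity gives "$\ge$" in the identity, and Theorem 1 gives "$\le$". $\square$

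A mixture with mean $m$ satisfies

$$\zeta_-(\bar\nu)=\sum_iw_iL_{\nu_i}(m).\tag{1}$$

We therefore need to know how $L_\nu$ changes as the pseudo mean moves away from the true mean.

**Lemma 3.** *Let $\nu$ be a bounded law with mean $y$ and semideviation $\sigma$, and let $a,b\ge0$.*

*(i) $L_\nu(y+a)\ge\sigma^2+a^2$, with equality for a point mass.*

*(ii) $L_\nu(y-b)\ge(\sigma-b)_+^2$.*

*(iii) If $\nu$ is supported on $[0,1]$ and $b\le y$, then $\sigma^2-L_\nu(y-b)\le(1-y)b(2y-b)$, with equality for the Bernoulli law. In particular, $\sigma^2\le y^2(1-y)$.*

*For any given $y,\sigma,a,b$, equality in (i), and separately in (ii), is approached by two-point laws on $\mathbb R$.*

*Proof.* Put $Z=y-X$, so that $\mathbb EZ=0$ and $\mathbb EZ_+^2=\sigma^2$.

For (i), take expectations in $(z+a)_+^2\ge z_+^2+2az+a^2$. This is an identity for $z\ge0$. For $z<0$ it is the tangent inequality at $0$ for the convex function $(z+a)_+^2$.

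For (ii), apply Minkowski's inequality to $Z_+\le(Z-b)_++b$.

For (iii), the function

$$f(x)=(y-x)_+^2-(y-b-x)_+^2=2\int_{y-b}^y(m-x)_+\,dm$$

is convex, with $f(0)=b(2y-b)$ and $f(1)=0$. Hence $f(x)\le(1-x)f(0)$ on $[0,1]$, with equality at the endpoints. Take expectations. The choice $b=y$ gives the bound on $\sigma^2$.

Finally, let $Z=\sigma/\sqrt p$ with probability $p$, and $Z=-\sigma\sqrt p/(1-p)$ otherwise. This law has the required moments. As $p\to0$, we have $\mathbb E(Z+a)_+^2\to\sigma^2+a^2$. As $p\to1$, we have $\mathbb E(Z-b)_+^2\to(\sigma-b)_+^2$. $\square$

### 4.2 The Mean-Semivariance Gap

**Theorem 3.** *For every $\beta\ge0$,*

$$\Gamma_\beta\le\min\Big\{\frac{16}{729}\,\beta,\ \frac{54}{3125}\,\beta^2\Big\}.\tag{2}$$

*For $0\le\beta\le27/10$,*

$$\Gamma_\beta=\beta^2\max_{y,w\in[0,1]}w(1-w)\,y^3(1-y)^2\,\big[2-\beta y(1-wy)\big].\tag{3}$$

*The first bound in (2) is an equality at $\beta=27/10$. The second is asymptotically exact as $\beta\to0$.*

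*Proof.* The case $\beta=0$ is trivial, so let $\beta>0$.

**Reduction to two components.** Given a mixture with mean $m$, minimize the right side of (1) over all weight vectors that keep the mean equal to $m$. This linear program has two equality constraints, so some optimal solution uses at most two components. Passing to it does not decrease $\xi(\bar\nu)$, and dropping unused components does not increase $\max_i\xi(\nu_i)$.

It thus suffices to consider $\bar\nu=w\nu_1+(1-w)\nu_2$, where $\nu_1$ and $\nu_2$ have means $y-D$ and $y$ with $D\ge0$. Apply Lemma 3(i) to $\nu_1$ with $a=(1-w)D$, and Lemma 3(iii) to $\nu_2$ with $b=wD$. This gives

$$w\zeta_-(\nu_1)+(1-w)\zeta_-(\nu_2)-\zeta_-(\bar\nu)\le J:=w(1-w)D\big[2y(1-y)-(1-wy)D\big].$$

Write $\xi_i=\xi(\nu_i)$ and $D_0=\beta y^2(1-y)$. Lemma 3(iii) also gives $\xi_2-\xi_1\ge D-D_0$. Since

$$\max\{\xi_1,\xi_2\}\ge w\xi_1+(1-w)\xi_2+w(\xi_2-\xi_1)_+,$$

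we obtain

$$\xi(\bar\nu)-\max\{\xi_1,\xi_2\}\le G:=\beta J-w(D-D_0)_+.\tag{4}$$

Equality holds if $\nu_1$ is a point mass, $\nu_2$ is Bernoulli, and $D=D_0$.

**Maximizing $J$.** Regard $J$ and $G$ as functions of $(D,y,w)\in[0,\infty)\times[0,1]^2$. Both take positive values. Positivity of either forces $0<w<1$, $0<y<1$ and $0<D<2$. Hence both attain their maxima at interior points.

At a critical point of $J$ with $J>0$, the equation $\partial_DJ=0$ gives $D=y(1-y)/(1-wy)$. Substituting this value shows that $(y,w)$ is a critical point of

$$\frac{w(1-w)y^2(1-y)^2}{1-wy}.$$

Logarithmic differentiation in $w$ and in $y$ yields

$$\frac1{1-wy}=\frac w{1-w},\qquad 3-\frac2{1-y}+\frac1{1-wy}=0.$$

Put $z=w/(1-w)$. The first equation gives $1-y=z^{-2}$. The second becomes $2z^2-z-3=0$, so $z=3/2$. The only critical point with $J>0$ is therefore

$$(D,y,w)=\Big(\frac{10}{27},\frac59,\frac35\Big),\qquad J=\frac{16}{729}.\tag{5}$$

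This proves $\Gamma_\beta\le16\beta/729$.

**Maximizing $G$.** Let $\beta\le27/10$, and consider a maximizer of $G$.

If $D<D_0$, then $G=\beta J$ nearby, so the maximizer is the point (5). But at that point $D_0=100\beta/729\le10/27=D$, a contradiction.

If $D>D_0$, put $p=\beta(1-w)y$. Using $1-wy\ge1-w$, we get

$$\partial_DG=w\Big[2\beta(1-w)\big(y(1-y)-(1-wy)D\big)-1\Big]\le w\big[2(1-y)p(1-p)-1\big]<0,$$

again a contradiction.

Hence $D=D_0$. Since $\beta y(1-y)\le1$, we have $y-D_0\in[0,1]$, so equality in (4) is attainable. Substituting $D=D_0$ gives (3).

The maximum of $2w(1-w)y^3(1-y)^2$ is $54/3125$. This proves the quadratic bound for $\beta\le27/10$ and its sharpness as $\beta\to0$. For larger $\beta$, the quadratic bound follows from the linear one. At $\beta=27/10$ the point (5) satisfies $D=D_0$, so the linear bound is attained. $\square$

**Remark 1.** If rewards range over an interval of length $W$, rescaling shows that the gap is $W\,\Gamma_{\beta W}\le\beta(4W/27)^2$.

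**Remark 2.** Formula (3) covers the whole range $\beta\le2$ in which the coefficient $1-2\beta\,\mathbb E(\eta-X)_+$ in the surrogate reward of Ma et al. (2022) is nonnegative for every law on $[0,1]$.

### 4.3 The Semideviation Gap

The next bound does not depend on the reward range. For $\gamma\ge0$, define

$$\kappa(\gamma)=\Big[1-\big(\sqrt{1+\gamma^2}+|1-\gamma|\big)^{-2}\Big]^{-1/2}.$$

**Theorem 4.** *Every finite mixture $\bar\nu=\sum_iw_i\nu_i$ of bounded laws satisfies*

$$\min_i\big[\sigma(\nu_i)-\gamma\eta(\nu_i)\big]\le\kappa(\gamma)\,\sigma(\bar\nu)-\gamma\eta(\bar\nu).\tag{6}$$

*For every $\gamma\ge0$, the constant $\kappa(\gamma)$ is the smallest possible.*

*Proof.* Translate so that $\eta(\bar\nu)=0$, and put $x_i=\eta(\nu_i)$. If the left side of (6) is not positive, there is nothing to prove. Otherwise, rescale so that it equals $1$. Then $\sigma(\nu_i)\ge1+\gamma x_i$ for all $i$. By Lemma 3,

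$$L_{\nu_i}(0)\ge\begin{cases}\phi_1(x_i):=(1+\gamma x_i)_+^2+x_i^2,&x_i\le0,\\[2pt] \phi_2(x_i):=\big(1+(\gamma-1)x_i\big)_+^2,&x_i\ge0.\end{cases}$$

We find one line that lies below both convex functions $\phi_1$ and $\phi_2$. Let

$$u=\sqrt{1+\gamma^2},\qquad v=|1-\gamma|,\qquad t=\frac1{u+v}<1,$$

and set

$$\Lambda(x)=1-t^2+Bx,\qquad B=2\gamma-2ut=2(\gamma-1)+2vt.$$

Expanding gives

$$(1+\gamma x)^2+x^2-\Lambda(x)=(t+ux)^2,\qquad \big(1+(\gamma-1)x\big)^2-\Lambda(x)=(t-vx)^2.$$

At $x=-t/u$ we have $1+\gamma x>0$, so $\Lambda$ is tangent to $\phi_1$ there. If $v>0$, then at $x=t/v$ we have $1+(\gamma-1)x=1\pm t>0$, so $\Lambda$ is tangent to $\phi_2$ there. If $v=0$, then $\phi_2\equiv1$ and $\Lambda\equiv1/2$.

In every case $\Lambda\le\phi_1$ and $\Lambda\le\phi_2$. Since $\sum_iw_ix_i=0$, equation (1) gives

$$\sigma(\bar\nu)^2\ge\sum_iw_i\Lambda(x_i)=1-t^2=\kappa(\gamma)^{-2},$$

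which is (6).

For sharpness when $v>0$, take two laws with means $x_1=-t/u$ and $x_2=t/v$ and with semideviations $1+\gamma x_i$. Mix them to have mean zero. The left side of (6) equals $1$. By the last part of Lemma 3, $\sigma(\bar\nu)^2$ can be made arbitrarily close to $1-t^2$.

When $v=0$, use the same construction with $x_2\to\infty$. The weight of the second law tends to zero, and the limiting value is $\phi_1(x_1)=1/2=1-t^2$. $\square$

The cases $\gamma=0$ and $\gamma=1$ show that every ergodic MDP satisfies

$$\min_{d\in\mathcal D}\zeta_-^d\le\frac43\min_{\mu\in\Pi}\zeta_-^\mu,\qquad \max_{d\in\mathcal D}\,(\eta^d-\sigma^d)\ge\max_{\mu\in\Pi}\,(\eta^\mu-\sqrt2\,\sigma^\mu).$$

For the mean-semideviation criterion $\eta-c\sigma$ with $c>0$, determinism costs no more than multiplying the penalty by $\kappa(1/c)$. Inequality (6) is invariant under increasing affine maps of the rewards. Lemma 2 therefore shows that all these constants are sharp for ergodic MDPs with rewards in $[0,1]$.

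## 5. Optimization and Algorithms

We now show that the constants of Section 4 can be attained efficiently and that improving them is NP-hard.

### 5.1 A Rounding Method

Algorithm 1 produces one list of deterministic policies that serves all risk weights. The user evaluates the list and keeps the best policy.

> **Algorithm 1.** *Input:* an MDP, and $\varepsilon,\tau\in(0,1]$, each the reciprocal of an integer.
>
> 1. Let $N\ge0$ be least with $\tau(1+\varepsilon/2)^N\ge1$. Form a grid from all reward values $z$ and all points $z\pm\tau(1+\varepsilon/2)^j$, $0\le j\le N$.
> 2. For each pair $x<x'$ of consecutive grid points, minimize $\sum\rho(s,a)\,(x'-r(s,a))_+^2$ over $\rho\in\mathcal K$ subject to $x\le\sum\rho(s,a)\,r(s,a)\le x'$.
> 3. Decompose the solution of each feasible program into vertices, using Theorem 1.
> 4. Return the list $\mathcal C$ of the corresponding deterministic policies.

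**Theorem 5.** *Algorithm 1 runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\tau)$. For all $\mu\in\Pi$ and $\beta,\gamma\ge0$, with $h=\max\{\tau,\varepsilon\sigma^\mu\}$,*

$$\max_{d\in\mathcal C}\xi^d\ge\xi^\mu-\Gamma_\beta-(1+3\beta)h,\tag{7}$$

$$\min_{d\in\mathcal C}\,(\sigma^d-\gamma\eta^d)\le\kappa(\gamma)\sigma^\mu-\gamma\eta^\mu+(\kappa(\gamma)+\gamma)h.\tag{8}$$

*Moreover, $\tau$ can be chosen with polynomial bit length so that*

$$\min_{d\in\mathcal C}\zeta_-^d\le\frac43(1+\varepsilon)^2\min_{\mu\in\Pi}\zeta_-^\mu.\tag{9}$$

*Proof.* The grid has polynomially many points, each of polynomial bit length. This gives the running time.

Fix $\mu$, and let $X\sim\nu^\mu$. The distance from $\eta^\mu$ to the nearest reward value is at most

$$\mathbb E|X-\eta^\mu|=2\,\mathbb E(\eta^\mu-X)_+\le2\sigma^\mu.$$

Hence $\eta^\mu$ lies in a grid cell $[x,x']$ of length at most $h$. The program for this cell has $\rho^\mu$ as a feasible point. Let $\nu'$ be the reward law of its solution. Then $\eta(\nu')\ge\eta^\mu-h$, and

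$$\sigma(\nu')\le\sqrt{L_{\nu'}(x')}\le\sqrt{L_{\nu^\mu}(x')}\le\sigma^\mu+h.$$

The three steps use monotonicity of $L_{\nu'}$, optimality, and Minkowski's inequality. Since $\sigma^\mu,h\le1$, we also have $\zeta_-(\nu')\le\zeta_-^\mu+3h$.

The law $\nu'$ is a mixture of laws $\nu^d$ with $d\in\mathcal C$. Definition 1 now gives (7), and Theorem 4 gives (8).

For (9), Cramer's rule shows that each $\zeta_-^d$ is rational with polynomial bit length. We can therefore compute a number $\sigma_0>0$ of polynomial bit length that is at most every nonzero $\sigma^d$. Choose $\tau\le\varepsilon\sigma_0/2$, and let $\mu$ minimize $\sigma^\mu$.

If $\sigma^\mu>0$, Theorem 4 gives $\sigma_0\le\kappa(0)\sigma^\mu\le2\sigma^\mu$. Then $h=\varepsilon\sigma^\mu$, and (8) with $\gamma=0$ gives (9). If $\sigma^\mu=0$, then (8) gives a policy $d\in\mathcal C$ with $\sigma^d\le\kappa(0)\tau<\sigma_0$, so $\sigma^d=0$. $\square$

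### 5.2 Matching Hardness

Theorem 5 competes with randomized policies. One might hope for a better guarantee against deterministic ones. The obstacle is that a deterministic policy may be able to imitate a mixture by touring several regions, and deciding whether such a tour exists is hard.

**Lemma 4.** *Fix rational laws $\nu_1,\dots,\nu_k$ on $[0,1]$ with $k\ge2$, and a mixture $\bar\nu=\sum_iw_i\nu_i$ with positive rational weights. Fix $\theta\in(0,1)$ with $1/\theta$ an integer. There is a polynomial-time map from instances of Two Disjoint Paths to ergodic MDPs such that:*

*(i) for a yes-instance, some $\nu^d$, $d\in\mathcal D$, is within TV distance $3\theta$ of $\bar\nu$;*

*(ii) for a no-instance, every $\nu^d$, $d\in\mathcal D$, is within TV distance $3\theta$ of one of $\nu_1,\dots,\nu_k$.*

*All transition probabilities of these MDPs are at least inverse polynomial in the input size.*

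*Proof.* **The graph.** Add a loop at every vertex of $H$, which does not change the answer. Take disjoint copies $H_1,\dots,H_{k-1}$, with terminals $u_j,u_j',v_j,v_j'$. Add the *marked* arcs

$$e_1:v_1'\to u_1,\qquad e_j:u_{j-1}'\to u_j\quad(1<j<k),\qquad e_k:u_{k-1}'\to v_{k-1},$$

and the unmarked arcs $f_j:v_j'\to v_{j-1}$ for $1<j<k$. Call the resulting multigraph $H^*$.

For a yes-instance, $H^*$ has a simple cycle through all marked arcs. It passes forward through the copies along the paths from $u_j$ to $u_j'$, and returns along the paths from $v_j$ to $v_j'$.

Conversely, suppose a simple cycle contains $e_i$ and $e_j$ with $i<j$. Call an arc *left* if it lies in some $H_l$ with $l<i$, or equals $e_l$ or $f_l$ with $l\le i$. Call all other arcs outside $H_i$ *right*. Thus $e_i$ is left and $e_j$ is right.

Left arcs enter $H_i$ only at $u_i$ and leave it only from $v_i'$. Right arcs enter it only at $v_i$ and leave it only from $u_i'$. No left arc shares a vertex with a right arc.

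The cycle must therefore pass from left arcs to right arcs along a path in $H_i$ from $u_i$ to $u_i'$. It must pass back along a path in $H_i$ from $v_i$ to $v_i'$. These paths are vertex-disjoint because the cycle is simple. Hence, for a no-instance, every simple cycle has at most one marked arc.

**The rewards.** Let $n$ be the number of vertices of $H^*$. Let $q$ be a common denominator of the masses of all $\nu_i$, and let $n_1,\dots,n_k$ be positive integers proportional to $w_1,\dots,w_k$.

Subdivide each unmarked arc into $q$ steps whose rewards have empirical law $\nu_1$. Subdivide $e_i$ into $qn_in/\theta$ steps whose rewards have empirical law $\nu_i$. The actions at a state are its outgoing arcs, duplicated if a common action set is wanted. Set $s_0=u_1$ and take the $\theta$-smoothing. The MDP has polynomially many states.

A simple cycle with no marked arc has reward law exactly $\nu_1$. A simple cycle with a marked arc spends at most $qn$ steps on unmarked arcs, which is at most a fraction $\theta$ of its length. Its law is thus within TV distance $\theta$ of $\nu_i$ if $e_i$ is its only marked arc. It is within $\theta$ of $\bar\nu$ if it contains all marked arcs, in which case it also contains $s_0$. Lemma 1 gives both claims. $\square$

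**Theorem 6.** *Each of the following tasks is NP-hard for ergodic MDPs.*

*(a) For a fixed criterion $F$ and fixed $0\le c<\Gamma(F)$, find $d\in\mathcal D$ with*

$$F(\nu^d)\ge\max_{d'\in\mathcal D}F(\nu^{d'})-c.$$

*(b) For fixed $\gamma\ge0$, fixed $1\le\kappa'<\kappa(\gamma)$, and a sufficiently small fixed $c>0$, find $d\in\mathcal D$ with*

$$\sigma^d-\gamma\eta^d\le\min_{d'\in\mathcal D}\big(\kappa'\sigma^{d'}-\gamma\eta^{d'}\big)+c.$$

*In particular, it is NP-hard to minimize semivariance over $\mathcal D$ within any fixed factor below $4/3$.*

*Proof.* For (a), choose a mixture with $F(\bar\nu)-c>\max_iF(\nu_i)$. For (b), the sharpness in Theorem 4 gives a mixture on $[0,1]$ such that, for all small $c>0$,

$$\kappa'\sigma(\bar\nu)-\gamma\eta(\bar\nu)+c<\min_i\big[\sigma(\nu_i)-\gamma\eta(\nu_i)\big].$$

By continuity, we may take the laws and weights rational. Choose $\theta$ so small that the strict inequality survives when $\bar\nu$ and each $\nu_i$ are separately moved by TV distance $3\theta$.

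Apply Lemma 4, and let $d$ solve the task on the resulting MDP. For a no-instance, $\nu^d$ is within $3\theta$ of some $\nu_i$. For a yes-instance, $d$ must compete with the policy in Lemma 4(i), so $\nu^d$ is not within $3\theta$ of any $\nu_i$. Computing $\nu^d$ therefore decides Two Disjoint Paths.

The last statement follows from (b) with $\gamma=0$. $\square$

### 5.3 General Criteria

Theorem 6(a) is tight for every criterion, not only for MSV.

**Theorem 7.** *For each fixed criterion $F$ and fixed $\varepsilon>0$, a polynomial-time algorithm finds $d\in\mathcal D$ with*

$$F(\nu^d)\ge\max_{\mu\in\Pi}F(\nu^\mu)-\Gamma(F)-\varepsilon.$$

*Hence, unless P = NP, the infimum of the additive errors achievable in polynomial time for maximizing $F$ over $\mathcal D$ is exactly $\Gamma(F)$.*

*Proof.* By uniform continuity, choose a rational $h>0$ such that $F$ changes by at most $\varepsilon/5$ over $W_1$-distance $2h$. Fix a finite $h$-net of rational laws, together with a table of rational values of $F$ on it that are accurate to $\varepsilon/5$. Both are independent of the MDP.

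For each net point $\lambda$, look for $\rho\in\mathcal K$ whose reward law is within $h$ of $\lambda$. This is a linear feasibility problem in $\rho$ and a transport plan. Decompose each solution found by Theorem 1.

One of these solutions has a law within $2h$ of an optimal law. One of its components therefore has value at least $\max_\mu F(\nu^\mu)-\Gamma(F)-\varepsilon/5$.

Score every component by the table entry of its nearest net point, and return the best. Each score is accurate to $2\varepsilon/5$, so this selection loses at most $4\varepsilon/5$. The final claim follows from Theorem 6(a). $\square$

**Remark 3.** We have $\Gamma(F)=0$ exactly when $-F$ is mixture-quasiconcave on laws on $[0,1]$. Unless P = NP, this condition of Delage et al. (2019) is thus necessary and sufficient for deterministic policy optimization to admit an additive polynomial-time approximation scheme. Mean-variance satisfies it. MSV violates it for every $\beta>0$, by (3) and by shrinking the reward range when $\beta>2.7$.

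## 6. Examples

Two exact calculations show what the extreme instances look like. Rewards in this section are not normalized.

### 6.1 A Sure Payment and a Lottery

In the example of Section 1, suppose a fraction $z$ of the time is spent on the long loop. Then

$$\eta=5+10z,\qquad \zeta_-=100z^2(1-z)+\frac49z(5+10z)^2,$$

and so

$$\xi=5+\frac{10}{9}\,z(1-z)(8-5z).$$

The two deterministic policies are the *worst* policies. The maximum is at $z=2/5$, obtained by entering the long loop with probability $2/29$. The gain is $1.6=\beta(4W/27)^2$ with $W=27$, which meets the bound of Remark 1. Smoothing makes the MDP ergodic and changes the gain arbitrarily little.

The example also locates the gap in Theorem 5 of Ma et al. (2022). Their derivative argument shows that an optimal policy uses only actions that maximize its surrogate advantage. Here the two actions tie at the optimum, and breaking the tie changes the surrogate reward itself. Their difference and derivative formulas do not depend on that theorem.

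### 6.2 A Rare Crash and a Rare Jackpot

Let one option pay $-n$ with probability $n^{-2}$, and another pay $n$ with probability $n^{-1}$. Both pay zero otherwise. Their semivariances are $(1-n^{-2})^2$ and $1-n^{-1}$, and both tend to $1$.

Their even mixture has mean $m=(1-n^{-1})/2$ and semivariance

$$\frac{(n+m)^2}{2n^2}+\Big(1-\frac1{2n}-\frac1{2n^2}\Big)m^2\ \longrightarrow\ \frac12+\frac14=\frac34.$$

Mixing halves the frequency of the crash. It also halves the mean against which the jackpot option's zero payments count as shortfalls.

Fixing a large $n$ and rescaling to $[0,1]$ gives $\Gamma_\beta\ge c_0\beta-1$ for some constant $c_0>0$. The linear growth in (2) is therefore of the right order for large $\beta$.

## 7. Conclusion

Replacing variance by semivariance makes randomization useful, but only by a bounded amount. The sharp bounds are a factor $4/3$ for semivariance, an additive $\beta(4W/27)^2$ for MSV, and a factor $\kappa(1/c)$ on the mean-semideviation penalty. For every continuous criterion, the worst-case value of randomization is also the exact limit of efficient deterministic policy optimization, unless P = NP.

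Two questions remain. For $\beta>2.7$, we have identified the threshold as $\Gamma_\beta$ and determined its order of growth, but we have no formula like (3). Also, our hard instances have polynomial mixing time, and we do not determine the thresholds when the mixing time is bounded by a constant.
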